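# When is synthetic oversampling needed? Exact imbalance thresholds for trees and forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synthetic oversampling adds no information to a data set, and it is often doubted that it can improve a threshold-free metric. We prove that it can move the PR AUC of a forest from 0 to 1, and we determine when. In our model the minority class is observed $n$ times, lies near an unknown $m$-dimensional manifold in $\mathbb R^d$, and is outnumbered by a factor $n^{\lambda(d-m)/m}$. We obtain three regimes for a depth-tuned dyadic tree and for a fully grown dyadic forest. If $\lambda<1$, the PR AUC tends to 1 without rebalancing. If $1<\lambda<2$, it tends to 0 with no rebalancing, class weights, random oversampling or default SMOTE, and to 1 with Multivariate Gaussian SMOTE (MGS). If $\lambda>2$, no procedure succeeds throughout the model. MGS therefore squares the imbalance these learners tolerate and reaches the statistical limit. The failure without rebalancing extends to every axis-parallel tree and to Breiman's fully grown forest. We also show that tuning the number of neighbors in SMOTE recovers part of the gain.

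## 1 INTRODUCTION

When one class is rare, the training set is commonly rebalanced before a classifier is fitted. Non-synthetic strategies reweight, copy or delete observations. Synthetic strategies, led by SMOTE (Chawla et al., 2002), create new minority points. There is a simple objection to both. Changing the class proportions transforms the posterior probability monotonically, so it leaves the ideal ranking unchanged, and synthetic points are computed from data the learner already has.

Sakho et al. (2026a) examined the matter with tree ensembles and the area under the precision-recall curve (PR AUC). On most of their data sets, doing nothing was competitive. On extremely imbalanced ones rebalancing helped, and the best average came from their own variant, MGS, which samples from Gaussian distributions fitted to small neighborhoods. Their theorems describe the law of a SMOTE point and do not involve the classifier. They leave open where mild imbalance ends, whether new points can achieve something that weights cannot, and why Gaussians should be preferable to segments.

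**Contributions** We answer these questions for a minority class concentrated near a manifold. A single exponent $\lambda$ measures the severity of the imbalance.

- For $\lambda<1$, rebalancing is unnecessary for the two dyadic learners we study (Theorem 4.1).
- For $\lambda>1$, every single tree fails after any non-synthetic strategy or default SMOTE. Every fully grown forest fails with no rebalancing, class weights or random oversampling. Both statements hold for arbitrary splitting rules (Theorem 5.1).
- With its default number of neighbors, MGS makes both dyadic learners succeed for all $\lambda<2$ (Theorem 5.2). No procedure can go beyond $\lambda=2$ (Theorem 5.3). The guarantee extends to a class of forests with data-dependent splits (Theorem 5.5).
- SMOTE with a growing number of neighbors has an intermediate threshold (Theorem 5.4).

## 2 RELATED WORKS

The distribution generated by SMOTE was derived by Elreedy et al. (2024) and analysed by Sakho et al. (2026a). Risk bounds came later. Ahmad et al. (2025) bound the error caused by SMOTE with $K$ neighbors by a term of order $(K/n)^{1/d}$, and obtain nonparametric rates for the balanced risk after kernel oversampling. The bound of Xia and Klusowski (2026) for SMOTE exceeds their bound for random oversampling by $n^{-1/d}$. In these bounds, the displacement of synthetic points from the data is a cost.

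The closest work on our metric is that of Ma et al. (2026). They show that augmentation brings no population-level gain in PR AUC for well-specified models. Under misspecification it can help, by changing the effective class weights. Sakho et al. (2026b) show that weights do not change the limiting PR AUC of a consistent learner, while Mayala et al. (2025) obtain a variance reduction for centered forests trained on rebalanced data. To our knowledge, no earlier result locates the imbalance at which a forest starts to need synthetic points, or proves an optimality property of MGS.

Several of our ingredients come from other areas. Gaussians fitted to nearest neighbors were used for density estimation near manifolds by Vincent and Bengio (2002). Bellinger et al. (2018) argued empirically that oversampling should follow a manifold. Up to logarithms, a $C^2$ manifold can be estimated at the minimax rate $n^{-2/m}$ (Genovese et al., 2012; Kim and Zhou, 2015), for instance through local PCA (Aamari and Levrard, 2018) or local convex hulls (Divol, 2021). This rate is the origin of our exponent 2, and Theorem 5.3 adapts the bump constructions of that literature. Theorem 5.1(ii) uses the link between fully grown trees and empty boxes due to Lin and Jeon (2006). Averages over randomly shifted grids were studied as a model of forests by Arlot and Genuer (2014).

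## 3 A MODEL OF RARE CLASSES

**Notations** We write $B(x,t)$ for a Euclidean ball, $\mathrm{Vol}$ for Lebesgue measure and $x_J=(x_j)_{j\in J}$. Boxes and cubes are axis-parallel. Positive constants $c,C$ do not depend on $n$, and $a\asymp b$ means $ca\le b\le Ca$. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$.

### 3.1 Data and metric

Fix integers $2\le m<d$. We observe $n$ minority points $X_1,\dots,X_n$ with law $P_1$ and $N-n$ majority points with law $P_0$, all independent. Put $h=n^{-1/m}$. We assume that the imbalance ratio $\pi=n/N\le1/2$ satisfies
$$\pi=h^{\lambda(d-m)+o(1)}$$
for a fixed *severity* $\lambda\ge0$. Then
$$N^{-1/d}=h^{\bar\lambda+o(1)},\qquad \bar\lambda=\frac{m+(d-m)\lambda}{d}.$$
If $\lambda\ne1$, the number $\bar\lambda$ lies strictly between $1$ and $\lambda$. The following assumption is in force throughout.

**Assumption 3.1.**

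(a) $P_0$ has a fixed density on $[0,1]^d$, bounded away from $0$ and $\infty$.

(b) $\mathcal M\subset(0,1)^d$ is a fixed compact $m$-dimensional $C^2$ submanifold without boundary, and $\mu$ is a fixed probability measure on it. The density of $\mu$ with respect to surface measure is bounded, and continuous at $\mu$-almost every point. Moreover, $\mu(B(u,t))\ge ct^m$ for $u\in\operatorname{supp}\mu$ and $t\le1$.

(c) For $\mu$-almost every $u$, the tangent space $T_u$ is *oblique*: the map $v\mapsto v_J$ is invertible on $T_u$ whenever $|J|=m$.

(d) $P_1$ is the law of $X=U+\xi$, where $U\sim\mu$, the noise $\xi$ is independent of $U$, and $\|\xi\|\le\sigma=h^\beta$ for a fixed $\beta>\max(1,\lambda)$.

We write $X_i=U_i+\xi_i$. Condition (c) holds after almost every rotation, and it prevents boxes from being aligned with the manifold.

For a score $g$, the precision at threshold $t$ and the PR AUC (average precision) are
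$$\mathrm{Prec}(t)=\frac{\pi P_1(g\ge t)}{\pi P_1(g\ge t)+(1-\pi)P_0(g\ge t)},\qquad \mathrm{AP}(g)=\int \mathrm{Prec}(g(x))\,P_1(\mathrm dx).$$
A procedure **succeeds** if $\mathrm{AP}(g)\to1$ in probability, and **fails** if $\mathrm{AP}(g)\to0$ in probability.

Some concentration of the minority class has to be assumed. By Lemma C.1(b), a PR AUC bounded away from zero forces a fixed share of $P_1$ to lie in a set of $P_0$-measure $O(\pi)$. In our model, the tube of radius $h^\lambda$ around $\mathcal M$ has $P_0$-measure roughly $\pi$. The indicator of the thinner tube of radius $\sigma$ succeeds for every $\lambda$, so any failure is a failure to learn.

### 3.2 Rebalancing strategies

The non-synthetic strategies are no rebalancing (None), class weights (CW), random oversampling (ROS) and any undersampling of the majority class.

A synthetic strategy keeps the data and adds $S$ minority points, drawn independently given the data. Each draw starts from a uniformly chosen $X_i$ and its $K$ nearest minority neighbors.

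**SMOTE** returns a uniform point of the segment joining $X_i$ to a uniformly chosen neighbor. Its default is $K=5$.

**MGS** returns a draw from the Gaussian law with the empirical mean and covariance of these $K+1$ points. We call this law a *component*. The default is $K=d+1$.

We always take $S\le n^{O(1)}$. Positive results also require
$$\lambda<1\qquad\text{or}\qquad\liminf\frac{\log S}{\log n}>\lambda. \tag{S}$$
The usual choice $S=N-2n$, which equalizes the classes, satisfies (S) for all $\lambda<2$ when $3m\le2d$. We denote by $\mathcal Z$ the set of minority points after rebalancing.

### 3.3 Learners

A *tree* is a nonnegative score that is constant on each box (leaf) of a finite partition, and vanishes on leaves containing no minority training point. The partition and the values may depend on the data in any way. A tree is *fully grown* if no leaf contains training points of both classes. A *forest* is an average of $M$ trees. This includes the forest of Breiman (2001).

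Our exact thresholds concern two such learners. Let $\theta$ be uniform on $[0,1]^d$. The *cells of side* $2^{-k}$, for $k\ge0$, are the cubes of the grid $\theta+2^{-k}\mathbb Z^d$.

**Dyadic tree** The leaves are the cells of side $2^{-k}$, where the depth $k$ is a tuning parameter. The score is the weighted proportion of minority points in the leaf, and 0 in an empty leaf.

**Dyadic forest** Starting from $\theta+[-1,1)^d$, a cube is divided into $2^d$ equal subcubes as long as it contains both classes. A leaf outputs 1 if it contains a minority point, and 0 otherwise. We average $M\ge n$ such trees with independent shifts. This forest is fully grown and has no depth to tune.

## 4 SLIGHTLY IMBALANCED DATA

**Theorem 4.1.** *Let $\lambda<1$. After None, CW, ROS, or SMOTE or MGS with fixed $K$, the dyadic forest succeeds, and so does the dyadic tree at a suitable depth. The dyadic tree also succeeds after undersampling.*

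Theorem 4.1 is proved in Appendix B.3. The minority points are about $h$ apart, which is finer than the required accuracy $h^\lambda$. Note that this regime allows $\pi$ to vanish polynomially fast. Whether imbalance is slight depends on $n$ and on the dimensions, as well as on $\pi$.

## 5 EXTREMELY IMBALANCED DATA

### 5.1 Limits of the existing strategies

**Theorem 5.1.** *Let $\lambda>1$.*

*(i) Every tree fails after a non-synthetic strategy, after SMOTE with $K=n^{o(1)}$, and after any strategy that adds at most $n^{\lambda-\varepsilon}$ points of $[0,1]^d$, for a fixed $\varepsilon>0$.*

*(ii) After None, CW or ROS, every forest of $M\le n^{O(1)}$ fully grown trees fails, with or without the bootstrap. Without the bootstrap, $M$ may be arbitrary.*

*(iii) The dyadic forest fails after SMOTE with $K=n^{o(1)}$.*

The proof is in Appendix B.4. Part (i) covers every splitting criterion, depth and weighting. Its last case shows that the exponent in (S) cannot be lowered for trees.

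Default SMOTE has the same threshold as doing nothing, however many points it generates. These points lie on at most $nK$ short segments, and they leave gaps of order $h$ in the manifold.

### 5.2 Optimality of MGS

**Theorem 5.2.** *Let $\lambda<2$ and assume (S). After MGS with any fixed $K\ge m$, the dyadic forest succeeds, and so does the dyadic tree at a suitable depth.*

See Appendix B.3 for the proof. The default $K=d+1$ is allowed, so MGS followed by the forest needs no knowledge of $m$.

Two effects combine. First, MGS fills the gaps between observations while staying within about $\sigma+h^2$ of $\mathcal M$. Second, the forest detects this accuracy, although for $\lambda>1$ its leaves are typically much wider than $h^\lambda$. A cell of side $s$ around a point at distance $\rho<s$ from $\mathcal M$ avoids the synthetic points with probability at least of order $(\rho/s)^{m+1}$. The share of dissenting trees thus distinguishes distances far below the size of a leaf.

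**Theorem 5.3.** *Let $\lambda>2$. There is a prior on the distributions satisfying Assumption 3.1, independent of $n$, such that $\mathbb E[\mathrm{AP}(g)]\to0$ for every procedure. The expectation is over the prior, the data and the procedure. In particular, no procedure succeeds for all these distributions.*

The proof is in Appendix B.5. As an example, take $m=2$ and $d=4$. Without rebalancing, the dyadic forest works up to $N\approx n^2$. With MGS it works up to $N\approx n^3$, and no combination of a generative model and a classifier can guarantee more.

### 5.3 Tuning the number of neighbors in SMOTE

Put
$$\lambda_-=\frac{4m}{3m-1},\qquad\lambda_+=\frac{3m-1}{2m-1},$$
so that $1<\lambda_-<\lambda_+<2$.

**Theorem 5.4.**

*(i) Let $\lambda<\lambda_-$ and assume (S). After SMOTE with $K=\lceil n^{(m-1)/(3m-1)}\rceil$, the dyadic forest succeeds, and so does the dyadic tree at a suitable depth.*

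*(ii) Let $\mathcal M$ be a round sphere, and apply SMOTE with any $K$ and $S$. If $\lambda>\lambda_+$, the dyadic tree fails for every choice of depth. If $\bar\lambda>\lambda_+$, the dyadic forest fails.*

The two parts are proved in Appendices B.3 and B.6. For $m=2$ the exponents are $8/5$ and $5/3$. Tuned SMOTE is therefore strictly better than default SMOTE. It is strictly worse than MGS for the tree, and also for the forest when $d>m(2m-1)/(m-1)$.

The same order appears in the average PR AUC reported by Sakho et al. (2026a) under extreme imbalance: 0.388 for None, 0.391 for SMOTE, 0.397 for tuned SMOTE and 0.409 for MGS. These differences are small, and we do not claim that their data follow our model.

### 5.4 Forests with data-dependent splits

Fix $\vartheta>0$. A forest is *$\vartheta$-randomized* if it has the following properties.

- Its trees are independent given the rebalanced sample. Each is grown on that whole sample until its nodes are pure, and outputs the label of the leaf.
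- Every split leaves points on both sides.
- At each impure node, given the earlier splits, the split is totally random with probability at least $\vartheta$. This means a uniform coordinate and a uniform threshold within the range of the node's points.

The other splits are arbitrary, and may for instance maximize the Gini gain. The case $\vartheta=1$ gives the totally randomized trees of Geurts et al. (2006).

**Theorem 5.5.** *Let $\xi$ be uniform on $B(0,\sigma)$, with $\max(1,\lambda)<\beta<2$. After MGS with fixed $K\ge d$ and $S=N^{3d}$, every $\vartheta$-randomized forest with $M\ge N^{3d}$ succeeds.*

The proof is in Appendix B.7. The polynomial budgets are large and have not been optimized. For $\lambda>1$, Theorem 5.1(ii) shows that the same forests fail after None, CW or ROS, whatever their size. The separation is thus not specific to dyadic cells.

## 6 CONCLUSION AND PERSPECTIVES

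In our model, the dyadic learners need no rebalancing until the majority outnumbers the minority by a factor $n^{(d-m)/m}$. Beyond that point, weights, copies and default SMOTE do not help them. MGS extends their range to the square of this factor, which is optimal. It does so by expressing tangent directions as sample points, a form that axis-parallel learners can use.

Several questions remain open. Our positive results do not cover Breiman's unmodified forest. Our negative results for $1<\lambda<2$ do not cover boosting, depth-limited forests or forests trained on undersampled data. The exact threshold of tuned SMOTE is unknown, as is the behavior at $\lambda=1$ and $\lambda=2$.

## References

E. Aamari and C. Levrard (2018). Stability and minimax optimality of tangential Delaunay complexes for manifold reconstruction. *Discrete & Computational Geometry*.

T. Ahmad, M. M. Kalan, F. Portier and G. Stupfler (2025). Concentration and excess risk bounds for imbalanced classification with synthetic oversampling. *NeurIPS*. arXiv:2510.20472.

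S. Arlot and R. Genuer (2014). Analysis of purely random forests bias. arXiv:1407.3939.

C. Bellinger, C. Drummond and N. Japkowicz (2018). Manifold-based synthetic oversampling with manifold conformance estimation. *Machine Learning*.

L. Breiman (2001). Random forests. *Machine Learning*.

N. V. Chawla, K. W. Bowyer, L. O. Hall and W. P. Kegelmeyer (2002). SMOTE: synthetic minority over-sampling technique. *Journal of Artificial Intelligence Research*.

V. Divol (2021). Minimax adaptive estimation in manifold inference. *Electronic Journal of Statistics*.

D. Elreedy, A. F. Atiya and F. Kamalov (2024). A theoretical distribution analysis of synthetic minority oversampling technique (SMOTE) for imbalanced learning. *Machine Learning*.

C. Genovese, M. Perone-Pacifico, I. Verdinelli and L. Wasserman (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Annals of Statistics*.

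P. Geurts, D. Ernst and L. Wehenkel (2006). Extremely randomized trees. *Machine Learning*.

A. K. H. Kim and H. H. Zhou (2015). Tight minimax rates for manifold estimation under Hausdorff loss. *Electronic Journal of Statistics*.

Y. Lin and Y. Jeon (2006). Random forests and adaptive nearest neighbors. *Journal of the American Statistical Association*.

Z. Ma, P. Lyu and A. R. Zhang (2026). When does synthetic data augmentation improve score-based imbalanced classification? arXiv:2606.26053.

M. Mayala, E. Scornet, C. Tillier and O. Wintenberger (2025). Asymptotic normality of infinite centered random forests: application to imbalanced classification. arXiv:2506.08548.

A. Sakho, E. Malherbe and E. Scornet (2026a). Do we need rebalancing strategies? A theoretical and empirical study around SMOTE and its variants. *AISTATS*. arXiv:2402.03819.

A. Sakho, E. Malherbe and E. Scornet (2026b). Weighting-based strategies for classification: analysis and local peak dynamics with CART trees. arXiv:2610.18037.

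P. Vincent and Y. Bengio (2002). Manifold Parzen windows. *NIPS*.

E. Xia and J. M. Klusowski (2026). Classification imbalance as transfer learning. arXiv:2601.10630.

---

# Supplementary Materials

Throughout, $X=U+\xi$ is a minority test point independent of everything else. We write $\Pi_u$ and $\Pi_u^\perp$ for the orthogonal projections onto $T_u$ and $T_u^\perp$. Once $u$ is fixed, constants may depend on it. The lemmas used below are proved in Appendix C.

## A ADDITIONAL THEORETICAL RESULTS

Let $0<\alpha<\beta$ and $r=h^\alpha$, so that $\sigma=o(r)$. We say that $\mathcal Z$ has *resolution* $\alpha$ if the following hold.

- **(R1)** W.h.p., every point of $\mathcal Z$ is within $r$ of $\mathcal M$.
- **(R2)** For $\mu$-almost every $u$ and every fixed $v\in T_u$, w.h.p. $\mathcal Z$ meets $B(u+rv,r)$.

**Proposition A.1.** *Let $0<\alpha<\beta$.*

*(a) The original sample satisfies (R1). So do SMOTE and MGS with fixed $K$ if $\alpha<2$, and SMOTE with the $K$ of Theorem 5.4(i) if $\alpha<\lambda_-$.*

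*(b) If $\alpha<1$, every $\mathcal Z$ containing the original sample satisfies (R2).*

*(c) If $1<\alpha<2$ and $Sn^{-\alpha}\to\infty$, MGS with fixed $K\ge m$ satisfies (R2).*

*(d) If $1<\alpha<\lambda_-$ and $Sn^{-\alpha}\to\infty$, SMOTE with the $K$ of Theorem 5.4(i) satisfies (R2).*

**Proposition A.2.** *Let $\lambda<2$, and let $\mathcal Z$ have resolution $\alpha>\max(\lambda,\bar\lambda)$. Then the dyadic tree succeeds at a suitable depth. If the whole majority sample is kept, the dyadic forest succeeds.*

## B MAIN PROOFS

### B.1 Proof of Proposition A.1

**Part (a).** The original points are within $\sigma$ of $\mathcal M$. A SMOTE point is a convex combination of two neighbors. An MGS point built on an index set $I$ can be written as
$$Z=\bar X_I+(K+1)^{-1/2}\sum_{i\in I}G_i(X_i-\bar X_I),$$
where $\bar X_I$ is the empirical mean and the $G_i$ are independent standard Gaussians. Since $S\le n^{O(1)}$, w.h.p. all the $|G_i|$ are at most $C\sqrt{\log n}$. On this event, every MGS point has the form
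$$Z=\sum_{i\in I}w_iX_i,\qquad\sum_iw_i=1,\qquad\sum_i|w_i|\le C\sqrt{\log n}. \tag{1}$$
By Lemmas C.2 and C.3(a), w.h.p. all of $\mathcal Z$ is within
$$C\log n\,\Big(\sigma+\big((K+\log n)/n\big)^{2/m}\Big)$$
of $\mathcal M$. This is $o(r)$ in each case, since $(K/n)^{2/m}\asymp h^{\lambda_-}$ for the $K$ of Theorem 5.4(i).

For the remaining parts, fix a point $u$ at which the density of $\mu$ is positive and continuous, and fix $v\in T_u$.

**Part (b).** By Lemma C.2, some $u'\in\mathcal M$ is within $Cr^2$ of $u+rv$. For large $n$,
$$P_1(B(u+rv,r))\ge\mu(B(u',r/2))\ge cr^m.$$
The claim follows because $nr^m=n^{1-\alpha}\to\infty$.

**Part (c).** Let $\Phi(x)=\Pi_u(x-u)/h$. On $\{\|X-u\|\le Ah\}$ we have $\|\Phi(X)\|\le A$. Conditioning on $\xi$ and using Lemma C.2(ii) gives, for large $n$,
$$\mathbb P\big(\|X-u\|\le Ah,\ \Phi(X)\in E\big)\le Ch^m\mathrm{Vol}(E)=C\,\mathrm{Vol}(E)/n.$$
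So Lemma C.6 applies with $p=m$. Fix $\eta>0$ and work on the event it provides.

The ball $B(rv/h,r/(2h))$ of $T_u$ lies in $B(0,2)$ for large $n$. Hence, with conditional probability at least $cn^{-1}(r/h)^m=cn^{-\alpha}$, a given draw $Z$ uses the component of the lemma and satisfies $\|\Pi_u(Z-u)-rv\|\le r/2$. W.h.p. one of the $S$ draws does so. By (1) and Lemma C.2, this draw also satisfies
$$\|\Pi_u^\perp(Z-u)\|\le C\sqrt{\log n}\,(\sigma+h^2)\le r/2.$$
It therefore lies in $B(u+rv,r)$. Now let $\eta\to0$.

**Part (d).** Let $H=c_1(K/n)^{1/m}$. Then $H\asymp h^{\lambda_-/2}$, so $H^2=o(r)$ and $r=o(H)$. Choose $c_1$ so that $nP_1(B(u,12H))\le K/2$. W.h.p. this ball contains at most $K$ observations. Any two observations in $B(u,4H)$ are then among each other's $K$ nearest neighbors.

On the unit sphere of $T_u$, choose $L\asymp(H/r)^{m-1}$ caps $\Gamma_l$, with centers $\omega_l$ and chordal radius $r/(8H)$, such that the $2L$ sets $\pm\Gamma_l$ are disjoint. With $t_0$ as in Lemma C.2, define
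$$E_l^\pm=\big\{u'\in\mathcal M\cap B(u,t_0):\ \Pi_u(u'-u)=rv\pm t\omega\ \text{ for some }t\in[H/2,H],\ \omega\in\Gamma_l\big\}.$$
These sets are disjoint, lie in $B(u,3H)$, and have $\mu$-measure of order $a=K/(nL)$.

Let $W$ count the pairs $(i,j)$ with $U_i\in E_l^+$ and $U_j\in E_l^-$ for some $l$. Then $\mathbb EW\asymp K^2/L$. Only pairs sharing an index are dependent, so $\operatorname{Var}W\le C(n^2La^2+n^3La^3)$. Thus
$$\frac{\operatorname{Var}W}{(\mathbb EW)^2}\le C\Big(\frac L{K^2}+\frac1K\Big)\to0,\qquad\text{because }\ \frac{L}{K^2}\asymp h^{(m-1)(\lambda_--\alpha)}.$$
Hence $W\ge cK^2/L$ w.h.p.

For a counted pair, $X_i$ and $X_j$ are within $r/8+CH^2+\sigma\le r/4$ of $u+rv+t\omega_l$ and $u+rv-t'\omega_l$ respectively, with $t,t'\in[H/2,H]$. A fraction at least $r/(2H)$ of the segment $[X_i,X_j]$ therefore lies in $B(u+rv,r)$. Each SMOTE draw falls in this ball with conditional probability at least
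$$\frac W{nK}\cdot\frac r{2H}\ge cr^m=cn^{-\alpha}.$$
W.h.p. one of the $S$ draws does. ∎

### B.2 Proof of Proposition A.2

Since $\lambda<2$, we have $\lambda<2\bar\lambda$. Choose $\varepsilon>0$ with
$$\lambda+3\varepsilon<\min(\alpha,2\bar\lambda),\qquad\bar\lambda+\varepsilon<\alpha,\qquad2d\varepsilon/m<2-\lambda.$$
Take powers of two $s\asymp h^{\bar\lambda-\varepsilon}$ and $s'\asymp h^{\bar\lambda+\varepsilon}$, and put
$$\rho=h^{\lambda+\varepsilon},\qquad q=\min(1,\rho/s)^{m+1}.$$
These choices give
$$r=o(s'),\quad r+s^2=o(\rho),\quad\rho^{d-m}=o(\pi),\quad(r/s')^{m+1}=o(q),\quad nq\ge n^c. \tag{2}$$
For the last bound, note that $m+1\le d$ and $d(\lambda-\bar\lambda)=m(\lambda-1)$. When $\rho<s$, this gives $nq\ge n(\rho/s)^d\asymp n^{2-\lambda-2d\varepsilon/m}$.

**The tree.** Take cells of side $\asymp\rho$. By (R1), w.h.p. $\{g>0\}$ lies within $C\rho$ of $\mathcal M$, so its $P_0$-measure is $o(\pi)$. By (R2) with $v=0$, w.h.p. some point of $\mathcal Z$ is within $2r$ of $X$. The random grid separates these two points with probability $O(r/\rho)$. Hence $P_1(g>0)\to1$ in probability. Apply Lemma C.1(a) at the smallest positive value of $g$.

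For the forest we use two facts. The position of a given point in its cell of a given side is uniform. If that cell is nonempty and pure, the tree outputs its label at the point, because the leaf is this cell or a pure ancestor.

**False positives of the forest.** Work on the events of (R1) and of Lemma C.3(b) for the side $s$. Let $x\in[0,1]^d$ satisfy $\operatorname{dist}(x,\mathcal M)\ge\rho$. Let $Q$ be its cell of side $s$, and let $J,e,\rho'$ be given by Lemma C.5.

If $J=\emptyset$, then $Q$ contains no minority point. With probability at least $2^{-d}$, it extends at least $s/2$ from $x$ toward the center of $[0,1]^d$ in every coordinate. It then contains a majority point.

If $J\ne\emptyset$, then $x$ is within $2\sqrt d\,s$ of $\mathcal M$. So $Q\subset[0,1]^d$, and $Q$ contains a majority point. With probability $(\rho'/s)^{|J|}\ge cq$, the face of $Q$ on the side $-e_j$ of coordinate $j$ is within $\rho'$ of $x$ for every $j\in J$. Then $Q$ contains no minority point.

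In both cases, each tree outputs 0 at $x$ with probability at least $c_0q$, for a constant $c_0>0$. Put $t=1-c_0q/2$. By Chernoff's inequality, $g(x)\ge t$ has conditional probability at most $\exp(-c_0qM/8)$. By (2), the conditional expectation of $P_0(g\ge t)$ is at most
$$C\rho^{d-m}+\exp(-c_0n^c/8)=o(\pi).$$

**Recall of the forest.** Condition on $U=u$, where $T_u$ is oblique and (R2) holds. For each $J$ with $|J|\le m$ and each $e\in\{\pm1\}^J$, obliqueness provides $v^{J,e}\in T_u$ with $v^{J,e}_j=3e_j$ for $j\in J$. Let $A=3+\max_{J,e}\|v^{J,e}\|_\infty$.

There are finitely many such vectors. Since $\sigma\le r$, w.h.p. there are points $z^{J,e}\in\mathcal Z$ with
$$\|z^{J,e}-X-rv^{J,e}\|\le2r\quad\text{for all }J,e.$$
Since $Ns'^d\to0$, w.h.p. no majority point is within sup-distance $s'$ of $X$. Work on these two events.

Let $Q$ be the cell of side $s'$ containing $X$. Call a coordinate *tight* if $X$ is within $Ar$ of one of the two corresponding faces of $Q$. Suppose that the set $J$ of tight coordinates has at most $m$ elements, and let $e_j$ point away from the near face. Then $z=z^{J,e}$ satisfies
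$$e_j(z-X)_j\in[r,5r]\quad(j\in J),\qquad|(z-X)_j|<Ar\quad(j\notin J).$$
As $r=o(s')$, the point $z$ lies in $Q$, and the tree outputs 1.

The coordinates are tight independently, each with probability at most $2Ar/s'$. The conditional mean of $1-g(X)$ is therefore at most $C(r/s')^{m+1}=o(q)$. By Markov's inequality, $g(X)\ge t$ w.h.p. Dominated convergence in $u$ gives $P_1(g\ge t)\to1$ in probability. Lemma C.1(a) completes the proof. ∎

### B.3 Proof of Theorems 4.1, 5.2 and 5.4(i)

If $\lambda<1$, choose $\alpha\in(\bar\lambda,1)$. Parts (a) and (b) of Proposition A.1 give resolution $\alpha$ for all the strategies concerned.

If $\lambda\ge1$, then $\bar\lambda\le\lambda$. Choose $\alpha>\lambda$ below $\beta$ and below $\liminf\log S/\log n$. Take it also below $2$ for MGS, and below $\lambda_-$ for SMOTE. Part (a), together with (c) or (d), gives resolution $\alpha$.

In both cases Proposition A.2 applies. ∎

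### B.4 Proof of Theorem 5.1

Let $\mathcal N(r)$ be the smallest number of balls of radius $r$ covering $\mathcal Z$. Let $r\asymp h^\alpha$ with $\alpha>1$. After a non-synthetic strategy, $\mathcal N(r)\le n$. After SMOTE with $K=n^{o(1)}$, Lemma C.3(a) gives $\mathcal N(r)\le n^{1+o(1)}h/r$ w.h.p. Since $nh^m=1$ and $m\ge2$, in both cases
$$r^m\mathcal N(r)\to0\quad\text{in probability.} \tag{3}$$
If at most $n^{\lambda-\varepsilon}$ points are added, (3) holds for $\alpha>\max(1,\lambda-\varepsilon)$.

Fix $\eta>0$, and let $\nu$ and $\Lambda$ be given by Lemma C.4.

**Part (i).** Choose $\alpha<\lambda$ such that (3) holds, and intersect all leaves with $[0,1]^d$. Fix $A>0$. Once $A\pi<1$, the set $E_A$ of Lemma C.1 is a disjoint union of leaves that each contain a point of $\mathcal Z$. Its volume is at most $CA\pi$.

For such a leaf $Q$, let $J$ index its $m$ shortest sides. If one of these exceeds $r$, so do the other $d-m$ sides, and $\nu(Q)\le\Lambda\,\mathrm{Vol}(Q)/r^{d-m}$.

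Otherwise, every $x\in Q$ satisfies $\|x_J-z_J\|_\infty\le r$ for some $z\in\mathcal Z$. For each $J$, the set of all such $x$ has $\nu$-measure at most $\Lambda(4r)^m\mathcal N(r)$. Summing the two contributions gives
$$P_1(E_A)\le\eta+C\Lambda\Big(\frac{A\pi}{r^{d-m}}+r^m\mathcal N(r)\Big).$$
The bracket tends to 0 in probability. Apply Lemma C.1(b), then let $\eta\to0$ and $A\to\infty$.

**Part (ii).** We have $nN^{-m/d}=n^{1-\bar\lambda+o(1)}$ with $\bar\lambda>1$. Choose $\varepsilon>0$ so that $V=n^\varepsilon/N$ satisfies $nV^{m/d}\le n^{-c}$.

Let $R_i$ be the box spanned by $X$ and $X_i$. If $g(X)>0$, then $X$ shares a leaf of some tree with some $X_i$. The box $R_i$ then contains no majority training point of that tree.

Suppose first that $\mathrm{Vol}(R_i)>V$. Given $X$ and $X_i$, the number $b$ of majority points in $R_i$ is binomial, with mean at least $cn^\varepsilon$. A bootstrap sample misses all of them with probability at most $e^{-b}$, and $\mathbb Ee^{-b}\le\exp(-cn^\varepsilon)$. A union bound over $i$ and the trees excludes this case w.h.p. Without the bootstrap we need $b=0$, and the union is over $i$ only.

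Suppose next that $\mathrm{Vol}(R_i)\le V$. Then the product of the $m$ shortest sides of $R_i$ is at most $V^{m/d}$. For small $t$, the set $\{y\in[-1,1]^m:\prod_j|y_j|\le t\}$ has volume at most $Ct\log^{m-1}(1/t)$. A union bound over $i$ and $J$ gives
$$\mathbb P(g(X)>0)\le o(1)+\eta+C\Lambda\,nV^{m/d}\log^{m-1}n.$$
Hence $P_1(g>0)\to0$ in probability, and Lemma C.1(b) applies.

**Part (iii).** Take a power of two $s\asymp h^\alpha$ with $1<\alpha<\bar\lambda$. By (3) and Lemma C.2(iii),
$$P_1\big(\operatorname{dist}(\cdot,\mathcal Z)\le\sqrt d\,s\big)\le Cs^m\mathcal N(s)\to0\quad\text{in probability.}$$
Together with Lemma C.3(b), this shows that w.h.p. every cube of side $s$ containing $X$ has a majority point and no minority point. All trees then output 0 at $X$, and Lemma C.1(b) applies. ∎

### B.5 Proof of Theorem 5.3

**The prior.** Let $P_0$ be uniform and let $\xi=0$. Fix an oblique $m$-dimensional subspace $T$. Take a smooth closed manifold in $(0,1)^d$ that coincides with $x_0+T$ inside some ball $B(x_0,r_0)$, for instance a sphere with a flattened cap. Let $I\subset T\cap B(0,r_0/2)$ be a cube in orthonormal coordinates of $T$, and let $\mathcal D_k$ be its partition into $2^{km}$ equal subcubes.

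Let $\phi$ be a smooth function on $\mathbb R^m$ that is positive on $(0,1)^m$ and zero elsewhere. Write $\phi_Q$ for its copy rescaled to a subcube $Q$. With independent $\zeta_Q$, uniform on the unit ball of $T^\perp$, define
$$\psi=\varepsilon_0\sum_{k\ge1}k^{-2}4^{-k}\sum_{Q\in\mathcal D_k}\phi_Q\,\zeta_Q.$$
The $k$-th term has $C^2$ norm at most $C\varepsilon_0k^{-2}$, so $\psi$ is $C^2$ with norm at most $C\varepsilon_0$.

Replace the flat piece $x_0+I$ by the graph of $\psi$. Let $U=x_0+Y+\psi(Y)$, with $Y$ uniform on $I$. Obliqueness is an open condition, so for small $\varepsilon_0$ every realization satisfies Assumption 3.1.

**The bound.** Choose $\varepsilon>0$ with $2(1+\varepsilon)<\lambda$, and $k$ with $2^{-k}\asymp h^{1+\varepsilon}$. Let $Q\in\mathcal D_k$ contain the test parameter $Y$. Let $G$ be the event that $\phi_Q(Y)\ge\eta$ and that $Q$ contains none of the training parameters $Y_i$. Then
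$$\mathbb P(G^c)\le n2^{-km}+\mathrm{Vol}\{y\in(0,1)^m:\phi(y)<\eta\}.$$

Condition on $Y$, the $Y_i$, the majority sample, the randomness of the procedure and all coefficients except $\zeta_Q$. On $G$, these determine the score and the set $E_A$ of Lemma C.1. The vector $\psi(Y)$ then has a conditional density on $T^\perp$ bounded by $C(k^24^k/\eta)^{d-m}$. Integrating over $Y$, which is independent of $E_A$, gives
$$\mathbb P(X\in E_A,\ G)\le C(k^24^k/\eta)^{d-m}A\pi=h^{(d-m)(\lambda-2-2\varepsilon)+o(1)}\to0.$$
Since $n2^{-km}\to0$, letting $\eta\to0$ gives $\mathbb EP_1(E_A)\to0$ for every $A$. Lemma C.1(b) yields $\mathbb E[\mathrm{AP}(g)]\to0$. A procedure succeeding for every distribution would contradict this, by dominated convergence. ∎

### B.6 Proof of Theorem 5.4(ii)

Let $\mathcal C$ be the union of all segments $[X_i,X_j]$. It contains $\mathcal Z$ for every $K$ and $S$. We first show that, for $\lambda_+<\alpha<\beta$ and $r\asymp h^\alpha$,
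$$\mathbb P\big(\operatorname{dist}(X,\mathcal C)\le r\big)\to0. \tag{4}$$

Let $o$ and $R$ be the center and radius of the sphere. Put $t_1=h^{1+\varepsilon}$, with $\varepsilon>0$ small enough that $r=o(t_1)$. W.h.p. no $U_i$ is within $2t_1$ of $U$. Assume this.

If $\operatorname{dist}(X,\mathcal C)\le r$, then $U$ is within $3r$ of a point $z$ on some chord $[U_i,U_j]$. Let $\ell$ be the length of the chord, and let $t\ge t_1$ be the distance from $z$ to its nearer endpoint. By the intersecting chords identity,
$$t\ell/2\le t(\ell-t)=R^2-\|z-o\|^2\le6Rr.$$
Thus $t\le Cr/\ell$ and $\ell\le\ell_0:=Cr/t_1$.

The two end pieces of length $Cr/\ell$ are covered by $C/\ell$ balls of radius $r$. Their $3r$-neighborhood therefore has $\mu$-measure at most $Cr^m/\ell$. For $\ell=\|U_1-U_2\|$ we have $\mathbb P(\ell\le y)\le Cy^m$. Summing over pairs bounds the probability in (4) by $o(1)$ plus
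$$Cn^2r^m\,\mathbb E\big[\ell^{-1}\mathbf 1_{\ell\le\ell_0}\big]\le Cn^2r^m\ell_0^{m-1}\asymp h^{(2m-1)(\alpha-\lambda_+)-(m-1)\varepsilon}.$$
This vanishes for small $\varepsilon$, which proves (4).

**The tree.** Take $r=h^\alpha$ with $\lambda_+<\alpha<\lambda$, and let $s$ be the side of the leaves. If $s<r$, then $\{g>0\}$ lies within $\sqrt d\,r$ of $\mathcal C$, so its $P_1$-measure vanishes by (4). If $s\ge r$, a cell meeting the support of $P_1$ has $P_1$-measure at most $Cs^m$ and $P_0$-measure at least $cs^d$. Hence $P_1(E_A)\le CA\pi/r^{d-m}\to0$. Both bounds are uniform in $s$, and Lemma C.1(b) applies.

**The forest.** Take $\lambda_+<\alpha<\bar\lambda$ and repeat the proof of Theorem 5.1(iii), with (4) in place of the covering bound. ∎

### B.7 Proof of Theorem 5.5

We apply Lemma C.1(a) with $t=1$.

**Recall.** Condition on $U=u\in\operatorname{supp}\mu$, and let
$$\Phi(x)=\Pi_u(x-u)/h+\Pi_u^\perp(x-u)/\sigma.$$
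Since $h^2\le\sigma\le h$, Lemma C.2 shows that $\Phi(X_1)$ is bounded on $\{\|X_1-u\|\le Ah\}$. The density of $P_1$ at $x$ is at most $C\mu(B(x,\sigma))/\sigma^d\le C\sigma^{m-d}$. The density of $\Phi(X_1)$ is therefore at most $Ch^m=C/n$, and Lemma C.6 applies with $p=d$.

The map $\Phi$ sends $B(u,2\sigma)$ into $B(0,2)$, and its Jacobian is $n\sigma^{m-d}\ge n$. Each component has weight $1/n$. So, with probability at least $1-\eta$, the MGS distribution dominates $c\,\mathrm{Vol}$ on $B(u,2\sigma)$.

Consider the $2^d$ cubes with vertex $X$ and side $N^{-2}$. They lie in $B(u,2\sigma)$. Since $SN^{-2d}\to\infty$ and $\eta$ is arbitrary, w.h.p. each contains a synthetic point. Also, w.h.p. every majority point $y$ differs from $X$ by more than $N^{-2}$ in every coordinate.

A leaf containing both $X$ and such a $y$ would contain one of these cubes, and so would be impure. Leaves are nonempty and pure, so the leaf of $X$ is a minority leaf in every tree. Thus $g(X)=1$ w.h.p.

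**False positives.** Choose $\alpha\in(\max(\lambda,\bar\lambda),\beta)$. Property (R1) holds by Proposition A.1(a). Define $\rho$ and $s$ as in Appendix B.2, and work on the events of (R1) and Lemma C.3(b).

Let $x\in[0,1]^d$ satisfy $\operatorname{dist}(x,\mathcal M)\ge\rho$, and take $J,e,\rho'$ from Lemma C.5. Note that $\rho'\ge ch^2\ge c/n$. Choose a cube $Q\subset[0,1]^d$ with vertex $x$ and side $s/2$, extending in the direction $e_j$ for each $j\in J$. This is possible because $x$ is close to $\mathcal M$ whenever $J\neq\emptyset$. The cube $Q$ contains a majority point. Its enlargement $Q'$ by $\rho'$ on every side contains no minority point.

Consider an impure node containing $Q$. It has a minority point beyond some face of $Q'$, and a majority point in $Q$. Its range in the corresponding coordinate has length at most 1 and covers the gap between that face and $Q$. With probability at least $\vartheta\rho'/d$, the next split falls in this gap. One child then contains $Q$ and has no point beyond that face.

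After at most $2d$ such splits from the root, the node containing $Q$ is pure and belongs to the majority class. Each tree thus outputs 0 at $x$ with probability at least $cn^{-2d}$. The conditional expectation of $P_0(g=1)$ is at most
$$C\rho^{d-m}+\exp(-cMn^{-2d})=o(\pi).\qquad∎$$

## C TECHNICAL LEMMAS

### C.1 Criteria for success and failure

**Lemma C.1.**

*(a) A procedure succeeds if, for some possibly random thresholds $t$, we have $P_1(g\ge t)\to1$ and $P_0(g\ge t)/\pi\to0$ in probability.*

*(b) For $A>0$, let $E_A$ be the union of the level sets $\{g\ge t\}$ whose $P_0$-measure is at most $A\pi$. Then $P_0(E_A)\le A\pi$ and*
$$\mathrm{AP}(g)\le P_1(E_A)+2/A.$$
*In particular, a nonnegative score fails if $\pi\to0$ and $P_1(g>0)\to0$ in probability.*

*Proof.* (a) Let $F(t)=P_1(g\ge t)$. For $\eta>0$, we have $P_1(F\circ g\le\eta)\le\eta$. If $g(x)\ge t$ and $F(g(x))>\eta$, the precision at $g(x)$ is at least $\eta/(\eta+P_0(g\ge t)/\pi)$. Hence
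$$\mathrm{AP}(g)\ge(F(t)-\eta)\,\frac{\eta}{\eta+P_0(g\ge t)/\pi}.$$
Let $n\to\infty$, then $\eta\to0$.

(b) The level sets are nested, which gives the first claim. If $x\notin E_A$, the precision at $g(x)$ is at most $\pi/((1-\pi)A\pi)\le2/A$. Finally, $E_A\subset\{g>0\}$ when $g\ge0$ and $A\pi<1$. ∎

### C.2 Geometry of the manifold

**Lemma C.2.** *There are $t_0,C>0$ such that the following hold for all $u\in\mathcal M$.*

*(i) $\|\Pi_u^\perp(u'-u)\|\le C\|u'-u\|^2$ for $u'\in\mathcal M$, and $\operatorname{dist}(u+v,\mathcal M)\le C\|v\|^2$ for $v\in T_u$.*

*(ii) The map $u'\mapsto\Pi_u(u'-u)$ is a diffeomorphism from $\mathcal M\cap B(u,t_0)$ onto a neighborhood of $0$ in $T_u$. It shrinks distances by a factor of at most 2.*

*(iii) Every ball of radius $t$ has measure at most $Ct^m$ under $\mu$ and under $P_1$. For $t\le1$, the $t$-neighborhood of $\mathcal M$ has volume at most $Ct^{d-m}$.*

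*(iv) Let $z=\sum_iw_iX_i$, with $\sum_iw_i=1$ and $\sum_i|w_i|\le D$, where all the $U_i$ involved lie in $B(u,R)$. Then*
$$\|\Pi_u^\perp(z-u)\|\le CD(\sigma+R^2),\qquad\operatorname{dist}(z,\mathcal M)\le CD^2(\sigma+R^2).$$

*Proof.* By compactness, in a ball of fixed radius around any of its points, $\mathcal M$ is a graph over the tangent space with uniformly bounded second derivatives. This gives (i) to (iii). The bound for $P_1$ follows by conditioning on $\xi$. The first bound of (iv) follows from (i), term by term. For the second, apply (i) to $v=\Pi_u(z-u)$, whose norm is at most $D(R+\sigma)$. ∎

### C.3 Spacing of the two samples

**Lemma C.3.**

*(a) Let $K=o(n)$. W.h.p., every $X_i$ is within $C((K+\log n)/n)^{1/m}$ of its $K$ nearest neighbors.*

*(b) Let $s\asymp h^\alpha$ be a power of two, with $0<\alpha<\bar\lambda$. W.h.p., every cube of side $s/2$ in $[0,1]^d$ has a majority point in its interior.*

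*Proof.* (a) Let $t=C((K+\log n)/n)^{1/m}$ with $C$ large. Given $U_i$, the number of other $U_j$ in $B(U_i,t)$ is binomial, with mean at least $2K+16\log n$. It is smaller than $K$ with probability at most $n^{-2}$. Take a union bound over $i$, and use $\sigma\le h$.

(b) Each such cube contains a cube of the regular grid of mesh $s/4$. Some grid cube has no majority point in its interior with probability at most $(4/s)^d\exp(-cNs^d)$. This vanishes, because $Ns^d\ge n^c$. ∎

### C.4 Coordinate marginals

**Lemma C.4.** *For every $\eta>0$ there is $\Lambda$, independent of $n$, with the following property. There is a measure $\nu\le P_1$, of mass at least $1-\eta$, whose marginal on any $m$ coordinates has density at most $\Lambda$.*

*Proof.* Let $|J|=m$. By Assumption 3.1(c), $\mu$-almost all of $\mathcal M$ is covered by countably many patches on which $u\mapsto u_J$ is a diffeomorphism. So $U_J$ has a density $p_J$. For large $\Lambda$, the event $G=\{\max_Jp_J(U_J)\le\Lambda\}$ has probability at least $1-\eta$. Put $\nu=\mathbb P(X\in\cdot\,,\ G)$. The law of $U_J$ restricted to $G$ has density at most $\Lambda$, and adding independent noise preserves this bound. ∎

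### C.5 Separation by at most m + 1 cuts

**Lemma C.5.** *Let $r\le s$ and $r+s^2=o(\rho)$, and put $\rho'=\min(\rho,s)/(2\sqrt d)$. Suppose that $\mathcal Z$ lies within $r$ of $\mathcal M$. For large $n$ and every $x$ with $\operatorname{dist}(x,\mathcal M)\ge\rho$, there are a set $J$ with $|J|\le m+1$ and signs $(e_j)_{j\in J}$ such that $\mathcal Z$ does not meet*
$$\big\{z:\ \|z-x\|_\infty\le s,\ \ e_j(z_j-x_j)\ge-\rho'\text{ for all }j\in J\big\}.$$
*Moreover, $J=\emptyset$ if $\operatorname{dist}(x,\mathcal M)>2\sqrt d\,s$.*

*Proof.* If $\operatorname{dist}(x,\mathcal M)>2\sqrt d\,s$, then $\operatorname{dist}(x,\mathcal Z)>\sqrt d\,s$, and $J=\emptyset$ works.

Otherwise, let $u$ be a nearest point of $\mathcal M$ to $x$, so that $x-u\perp T_u$. Maximize $\langle\omega,x-u\rangle$ over the polytope $\{\omega\perp T_u,\ \|\omega\|_1\le1\}$. Testing $(x-u)/\|x-u\|_1$ shows that the maximum is at least $\rho/\sqrt d$. Let $\omega$ be a vertex attaining it, let $J$ be its support, and put $e_j=\operatorname{sign}\omega_j$.

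Suppose that $|J|\ge m+2$. Then the $m+1$ linear conditions $\omega'\perp T_u$ and $\sum_{j\in J}e_j\omega'_j=0$ have a nonzero solution supported on $J$. For small $t$, both $\omega\pm t\omega'$ lie in the polytope, which is impossible at a vertex. So $|J|\le m+1$.

Any $z$ in the displayed set satisfies
$$\langle\omega,z-u\rangle\ge\rho/\sqrt d-\rho'\ge\rho/(2\sqrt d).$$
If $z$ also belonged to $\mathcal Z$, it would be within $r$ of some $u'\in\mathcal M$ with $\|u'-u\|\le4\sqrt d\,s$. Lemma C.2(i) would then give $\langle\omega,z-u\rangle\le r+Cs^2=o(\rho)$, a contradiction. ∎

### C.6 A nondegenerate Gaussian component

**Lemma C.6.** *Fix $u\in\operatorname{supp}\mu$ and integers $K\ge p$. Let $\Phi$ be an affine map, possibly depending on $n$, from $\mathbb R^d$ to a $p$-dimensional Euclidean space. Suppose that for every $A$ there is $C_A$ such that, for large $n$,*

- *$\|\Phi(X_1)\|\le C_A$ on $\{\|X_1-u\|\le Ah\}$;*
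- *$\mathbb P(\|X_1-u\|\le Ah,\ \Phi(X_1)\in E)\le C_A\mathrm{Vol}(E)/n$ for all Borel sets $E$.*

*Then for every $\eta>0$ there are $A,c>0$ such that, for large $n$, the following holds with probability at least $1-\eta$. Some MGS component is built on points of $B(u,Ah)$, and its image under $\Phi$ has density at least $c$ on $B(0,2)$.*

*Proof.* The number of observations in $B(u,Ah/3)$ is binomial, with mean at least $c(A/3-1)^m$. For large $A$, it exceeds $K$ with probability at least $1-\eta/2$. Any observation in this ball then has its $K$ nearest neighbors in $B(u,Ah)$.

Call a $(p+1)$-tuple of observations in $B(u,Ah)$ *flat* if its image under $\Phi$ spans a simplex of volume less than $\zeta$. The expected number of flat tuples is at most
$$C_A^{p+1}\,\mathrm{Vol}\big\{(y_0,\dots,y_p)\in B(0,C_A)^{p+1}:\ \mathrm{Vol}(\operatorname{conv}(y_0,\dots,y_p))<\zeta\big\}.$$
This is at most $\eta/2$ for small $\zeta$.

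So, with probability at least $1-\eta$, some component is built on $K+1$ points of $B(u,Ah)$ that contain no flat tuple. Their images belong to a fixed compact set of configurations, on which the empirical covariance is positive definite. The image of the component under $\Phi$ is the Gaussian law with the empirical mean and covariance of these images. By compactness, its density on $B(0,2)$ is bounded below by a positive constant. ∎
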